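# Immediate Exploration under Log-concave Noise: Quadratic Sensitivity Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Pasquini, Colin and Hjalmarsson showed that a regret criterion for scalar static optimization is minimized by exploring once at the start, or not at all, when the Fisher information is convex in the exploration energy. A single pulse, however, sees a single noise sample, and it is statistically efficient only if the noise is Gaussian. We ask when one pulse remains optimal under other noise.

For an information function $i$ with $i(0)=0$, we prove that moving all exploration to the first instant is harmless under every log-concave noise if and only if $\sqrt i$ is superadditive. For the closed-loop problem with measurements $\theta|u|^p+e$, $p>1$, immediate exploration is asymptotically minimax for every continuous log-concave density if and only if $p\ge2$. The optimal regret constant then depends on the noise only through its variance. For $p<2$, immediate exploration can lose an arbitrarily large factor although the information is convex. The main tool is a sharp replacement for the Cramér–Rao bound that is valid under feedback.

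## I. Introduction

A controller that learns from its own data must decide how much performance to give up for excitation, and when. Regret puts both effects in one criterion [2]. For the linear quadratic regulator, the optimal regret grows as $\sqrt T$ with the horizon $T$ [3]. Forgione, Bombois and Van den Hof [4] and Colin, Hjalmarsson and Bombois [5] found that, for a known horizon, excitation is best concentrated at the beginning. Wang, Pasquini, Colin and Hjalmarsson [1] carried this to non-linear static plants. They replace each estimation error by an inverse Fisher information. They then show that if the information $i(x)$ is increasing and convex in the exploration variance $x$, the best exploration is *lazy* (none) or *immediate* (one initial pulse). For linear $i$, Gradina [6] removed the efficiency assumption and obtained the sharp minimax constant, attained by one pulse under Gaussian noise.

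The role of Gaussian noise here is easy to overlook. Changing the noise only multiplies the Fisher information by a constant, so the argument of [1] recommends the same form of exploration. But a non-Gaussian shape can be exploited only by comparing several samples. Concentrating the energy gains from the convexity of $i$, while splitting it gains from the shape of the noise. Which effect wins?

This paper answers the question for log-concave noise, which includes the Gaussian, Laplace, logistic, uniform and exponential laws. The deciding object is $\sqrt i$ rather than $i$, and the quadratic example of [1] lies exactly on the boundary. The results concern true mean-square errors of arbitrary estimators, and the closed-loop lower bound covers all causal, randomized policies.

Two estimation results carry the proofs. Proposition 1 adapts known ideas: a testing inequality of Awan and Dong [7, Thm. 4.3], stated there for fixed designs and symmetric noise, and the monotone estimators of Karlin and Rubin [8] and Lehmann [9]. It needs a sure bound on the energy, whereas regret controls only the expected energy. Proposition 2 fills this gap and is the main new tool. The van Trees inequality [10], used in [6], cannot do so, since it involves the Fisher information and the answer does not.

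## II. Problem statement

We normalize the parameter so that it equals the optimal input. We take as exact the quadratic cost that [1] reaches by Taylor expansion:

$$\Phi(u,\theta)-\min_v\Phi(v,\theta)=(u-\theta)^2 .$$

The parameter lies in a closed interval $\Theta$, the input is any real number, and the measurements are

$$y_t=h(u_t,\theta)+e_t .$$

The $e_t$ are i.i.d. with a known density $f$, mean zero and variance $\sigma^2<\infty$. We call $f$ *continuous* if it is continuous on all of $\mathbb R$.

A *policy* chooses $u_t$ as a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. The minimax regret is

$$R_T^*=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \sum_{t=1}^T\mathbb E_\theta(u_t-\theta)^2 . \tag{1}$$

In statements about (1), $\Theta$ is compact and has $0$ in its interior.

## III. Gain & model uncertainty

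### A. Gain of a measurement

**Assumption 1.** The function $h$ is Borel and is continuously differentiable in $\theta$. Either $\partial_\theta h\ge0$ everywhere, or $f$ is even.

A *gain* is a finite Borel function $g$ with $g(u)\ge\sup_{\theta\in\Theta}|\partial_\theta h(u,\theta)|$.

**Example 1.** The example of [1] has $\Phi=u^2+2(\theta_0+1)u$ and $y=\theta_0u^2+e$. Put $\theta=-(\theta_0+1)$. The excess cost is $(u-\theta)^2$, and $-y-u^2=\theta u^2-e$. Up to the sign of the noise, this is our model with $h=\theta u^2$ and $g(u)=u^2$.

Consider measurements $g_t\theta+e_t$ with $g_t>0$. Under Gaussian noise, least squares has mean-square error $\sigma^2/\sum g_t^2$. If $e_t+1$ is standard exponential, then $\min_t(y_t+1)/g_t-\theta$ is exponential with rate $\sum g_t$. Subtracting its mean gives mean-square error

$$\sigma^2\Big/\Big(\sum_t g_t\Big)^2 . \tag{2}$$

So gains add in $\ell^2$ for Gaussian noise and in $\ell^1$ for exponential noise. We show next that no log-concave noise does better than $\ell^1$, even with feedback.

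### B. Model uncertainty

**Proposition 1.** *Let $f$ be log-concave and let Assumption 1 hold. Suppose that a policy satisfies $\sum_{t\le n}g(u_t)\le G$ for all data. For every $\mathcal F_n$-measurable estimator $\hat\theta$, there is an estimator $\tilde\theta$ based on the single measurement $Y=G\theta+e$ such that*

$$\mathbb E_\theta(\tilde\theta-\theta)^2\le\mathbb E_\theta(\hat\theta-\theta)^2\qquad\text{for every }\theta\in\Theta .$$

*Proof.* See Appendix A.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $f$ be log-concave, let Assumption 1 hold on $\Theta=[-L,L]$, and draw $\theta$ from the triangular density $\pi_0(\theta)=(L-|\theta|)_+/L^2$. For $p\ge2$, put*

$$b=(C_0\sigma/L)^{1/p},\qquad \chi(z)=\min\{z^{2/p},\,b^{2-p}z\}.$$

*Then every policy and every $\mathcal F_n$-measurable estimator satisfy*

$$\mathbb E(\hat\theta-\theta)^2\ \ge\ \frac{\sigma^2}{(\sqrt X+2b)^{2p}},\qquad X=\mathbb E\sum_{t\le n}\chi(g(u_t)). \tag{3}$$

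*Proof.* See Appendix B.

For $g(u)=|u|^p$, the quantity $X$ is at most the expected input energy. As the prior widens, $b\to0$, and the bound becomes the error $\sigma^2/X^p$ of one pulse with energy $X$.

**Remark 1.** Take $p=2$ and let $L\to\infty$. For $y_t=g_t\theta+e_t$ with causally chosen $g_t\ge0$, we obtain

$$\sup_{\theta\in\mathbb R}\mathbb E_\theta(\hat\theta-\theta)^2\ge\frac{\sigma^2}{\big(\sup_\theta\mathbb E_\theta\sum_t g_t\big)^2}.$$

In particular, let $V_n$ be the mean-square error of the best translation-equivariant (Pitman) estimator from $n$ samples $\theta+e_t$. Then

$$\sigma^2/n^2\le V_n\le\sigma^2/n$$

for every log-concave noise. By (2), the exponential law attains the lower bound. The upper bound comes from the sample mean, and Kagan, Yu, Barron and Madiman [11] proved that $nV_n$ is non-increasing. We know of no earlier statement of the lower bound.

## IV. Theoretical results

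We first treat the design problem of [1], with true errors in place of inverse informations. Let $\Theta=\mathbb R$ and $i:[0,\infty)\to[0,\infty)$. A deterministic schedule of energies $x_t\ge0$ yields measurements $y_t=\theta\sqrt{i(x_t)}+e_t$. With $\hat\theta_{t+1}$ based on $y_1,\dots,y_t$, its cost is

$$C(\theta)=\sum_{t=1}^{T-1}\mathbb E_\theta(\hat\theta_{t+1}-\theta)^2+\sum_{t=1}^{T-1}x_t .$$

**Definition 1.** *Front-loading is safe* if, for every horizon, schedule and choice of estimators, the lazy or immediate schedule $(\sum_t x_t,0,\dots,0)$ admits estimators whose cost is no larger at any $\theta$.

**Theorem 1.** *Let $i(0)=0$. Front-loading is safe for every log-concave noise if and only if*

$$\sqrt{i(x+x')}\ \ge\ \sqrt{i(x)}+\sqrt{i(x')}\qquad\text{for all }x,x'\ge0. \tag{4}$$

*In particular, it is safe when $\sqrt i$ is convex.*

*Proof.* See Appendix C.

The comparison holds at each $\theta$, so it also holds under any prior. Unlike [1], Theorem 1 assumes that no information arrives without exploration. We now return to the closed-loop regret (1), where the information from every input counts.

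**Definition 2.** A policy is *immediate* if $u_t\in\Theta$ for all $t\ge2$. Thus, after the first step, it applies certainty equivalence to some $\Theta$-valued estimator, which may be updated with all the data. Lazy policies are included. We write $R_T^{\rm imm}$ for (1) restricted to immediate policies.

**Definition 3.** A plant has *order $p$* if it satisfies Assumption 1 and, for some $B\ge0$,

$$|\partial_\theta h(u,\theta)|\le(|u|+B|\theta|)^p,\qquad \lim_{u\to+\infty}u^{-p}\min_{\theta\in\Theta}|\partial_\theta h(u,\theta)|=1 .$$

For instance, $\theta|u|^p$ has order $p$. The plant $(\theta-u)^3/3$, which is non-linear in $\theta$, has order 2. Define

$$\rho_T=\min_{a>0}\Big(a^2+\frac{T\sigma^2}{a^{2p}}\Big)=\Big(1+\frac1p\Big)a_T^2,\qquad a_T=(p\sigma^2T)^{\frac1{2p+2}} .$$

**Theorem 2.** *Let the plant have order $p\ge2$ and let $f$ be log-concave. If $p=2$, assume also that $f$ is continuous. Then, as $T\to\infty$,*

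$$R_T^*\sim R_T^{\rm imm}\sim\rho_T .$$

*This value is attained asymptotically by applying $u_1=a_T$ and then holding the least-squares estimate obtained from $y_1$.*

*Proof.* See Appendix D.

Neither $p\ge2$ nor log-concavity can be dropped, even for well-behaved noise. Call $f$ *regular* if $\mathrm{KL}(f(\cdot-d)\,\|\,f)\le C_fd^2$ for $|d|\le1$ and some constant $C_f$. By data processing, any noise with an independent additive Gaussian component is regular.

**Theorem 3.** *Let $h=\theta|u|^p$ with $p>1$, and let $f$ be regular. Then $R_T^{\rm imm}\sim\rho_T$, and*

$$\Gamma:=\liminf_{T\to\infty}\frac{R_T^{\rm imm}}{R_T^*}\ \ge\ \sup_{n\ge1}\Big(\frac{\sigma^2}{n^pV_n}\Big)^{\frac1{p+1}} . \tag{5}$$

*Consequently:*

1. *For each $p\in(1,2)$, $\Gamma$ is unbounded over smooth, even, log-concave, regular densities.*
2. *For each $p>1$, $\Gamma$ is unbounded over mixtures of two centered Gaussians.*
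3. *For each regular non-Gaussian $f$, we have $\Gamma>1$ for all $p$ close enough to $1$.*

*Proof.* See Appendix E.

**Remark 2.** For these plants the information of a pulse with energy $x$ is proportional to $x^p$, which is convex for all $p\ge1$. Part 3 shows that convexity alone does not justify immediate exploration for any regular non-Gaussian noise. Theorem 2 and part 1 place the threshold for the log-concave class at $p=2$, in agreement with (4).

## V. Numerical example (continued)

### A. Regret in Example 1

For every continuous log-concave density, Theorem 2 gives

$$R_T^*\sim\tfrac32(2\sigma^2T)^{1/3}\approx1.89\,(\sigma^2T)^{1/3}.$$

An efficiency assumption would replace $\sigma^2$ by $1/J$, where $J$ is the Fisher information of $f$. For Laplace noise $J\sigma^2=2$, so it would predict a regret about 21% below what any policy achieves. For triangular noise $J=\infty$, yet the leading term is the same as for Gaussian noise.

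### B. Splitting the pulse

Suppose that $n$ equal pulses are followed by Pitman's estimator. The optimized regret bound of Appendix E, divided by $\rho_T$, tends to $(n^pV_n/\sigma^2)^{1/(p+1)}$. The table evaluates this formula. Entries below 1 beat the single pulse.

| Noise | $V_n/\sigma^2$ | $p=2$; $n=2,10,100$ | $p=3/2$; $n=2,10,100$ |
|---|---|---|---|
| Gaussian | $1/n$ | 1.26, 2.15, 4.64 | 1.15, 1.58, 2.51 |
| Uniform | $6/((n+1)(n+2))$ | 1.26, 1.66, 1.80 | 1.15, 1.16, 0.81 |
| Exponential | $1/n^2$ | 1, 1, 1 | 0.87, 0.63, 0.40 |

At $p=2$, exponential noise ties for every $n$, so Example 1 has no margin to spare.

## VI. Conclusion

Under log-concave noise, several measurements are worth at most one measurement with the sum of their gains. Immediate exploration is therefore optimal across this class when the sensitivity grows at least quadratically, and its design needs only the noise variance.

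Two cases are not settled here. One is the closed-loop constant at $p=2$ for densities with a jump, although Theorem 1 and both propositions cover such densities. The other is skewed noise combined with a sensitivity that changes sign.

## References

[1] Y. Wang, M. Pasquini, K. Colin, H. Hjalmarsson, "Regret minimization in scalar, static, non-linear optimization problems," arXiv:2403.15344, 2024.

[2] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.* 7, 1986.

[3] M. Simchowitz, D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[4] M. Forgione, X. Bombois, P. Van den Hof, "Data-driven model improvement for model-based control," *Automatica* 52, 2015.

[5] K. Colin, H. Hjalmarsson, X. Bombois, "Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems," arXiv:2211.07949, 2022.

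[6] I. Gradina, "Information–exploration duality under identification: sharp regret constants, probe-variance caps, and the alignment price of confounding," arXiv:2612.11287, 2026.

[7] J. Awan, J. Dong, "Log-concave and multivariate canonical noise distributions for differential privacy," arXiv:2206.04572, 2022.

[8] S. Karlin, H. Rubin, "The theory of decision procedures for distributions with monotone likelihood ratio," *Ann. Math. Statist.* 27, 1956.

[9] E. L. Lehmann, "Comparing location experiments," *Ann. Statist.* 16, 1988.

[10] R. Gill, B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli* 1, 1995.

[11] A. Kagan, T. Yu, A. Barron, M. Madiman, "Contribution to the theory of Pitman estimators," arXiv:1302.3238, 2013.

[12] S. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.* 24, 1996.

[13] R. T. Rockafellar, S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk* 2, 2000.

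## Appendix

### A. Proof of Proposition 1

For $s\in(0,1)$, let $k(s)$ be the unique solution of $\mathbb P(e>k(s))=s$. Let $k(0)$ and $k(1)$ be the right and left endpoints of the support, possibly infinite. For $d\ge0$, put $\beta_d(s)=\mathbb P(e>k(s)-d)$.

A log-concave location family has monotone likelihood ratio. The Neyman–Pearson lemma therefore gives

$$\beta_d(s)=\max\{\mathbb E\phi(e+d):\ 0\le\phi\le1,\ \mathbb E\phi(e)\le s\}. \tag{6}$$

Hence $\beta_d$ is concave and non-decreasing. From its definition, it is also non-decreasing in $d$, and

$$k(\beta_d(s))=\max\{k(s)-d,\,k(1)\},\qquad\beta_d\circ\beta_{d'}=\beta_{d+d'} .$$

*Step 1: tests.* Fix $c<\theta$ in $\Theta$ and $A\in\mathcal F_n$. Let $M_t^\theta$ be the probability of $A$ under $\theta$ given the history at time $t$. It is defined for every history by integrating over the later measurements. Put

$$D_t=(\theta-c)\Big(G-\sum_{j\le t}g(u_j)\Big)\ge0 ,$$

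which is known at time $t-1$.

We claim that $M_t^\theta\le\beta_{D_t}(M_t^c)$. This holds at $t=n$, since $\beta_d(s)\ge s$. If it holds at $t$, then Jensen's inequality and (6) give

$$M_{t-1}^\theta\le\beta_{D_t}\big(\mathbb E_\theta[M_t^c\mid\mathcal F_{t-1}]\big)\le\beta_{D_t}\big(\beta_{(\theta-c)g(u_t)}(M_{t-1}^c)\big)=\beta_{D_{t-1}}(M_{t-1}^c).$$

Here (6) applies because the shift $h(u_t,\theta)-h(u_t,c)$ has absolute value at most $(\theta-c)g(u_t)$, and it can be negative only when $f$ is even.

Averaging over the seed, again by Jensen, gives $\mathbb P_\theta(A)\le\beta_{G(\theta-c)}(\mathbb P_c(A))$. Applying the decreasing function $k$ shows that

$$\theta\mapsto G\theta+k(\mathbb P_\theta(A))\quad\text{is non-decreasing.} \tag{7}$$

*Step 2: the estimator.* Put $\kappa(\theta,c)=G\theta+k(\mathbb P_\theta(\hat\theta>c))$. It is non-decreasing in $c$, and in $\theta$ by (7). Moreover, $\mathbb P_\theta(Y>\kappa(\theta,c))=\mathbb P_\theta(\hat\theta>c)$. Define

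$$\tilde\theta=\sup\{c\in\Theta:Y>\kappa(c,c)\},\qquad\sup\emptyset=\inf\Theta .$$

Since $\kappa(c,c)$ is non-decreasing, for $c\in\Theta$ we have

$$\mathbb P_\theta(\tilde\theta>c)\le\mathbb P_\theta(Y>\kappa(c,c))\le\mathbb P_\theta(\hat\theta>c)\qquad(c\ge\theta),$$

$$\mathbb P_\theta(\tilde\theta<c)\le\mathbb P_\theta(Y\le\kappa(c,c))\le\mathbb P_\theta(\hat\theta\le c)\qquad(c\le\theta).$$

The left-hand sides vanish for $c\notin\Theta$. Integrating against $2|c-\theta|\,dc$ proves the proposition. ∎

### B. Proof of Proposition 2

Until the last paragraph, assume that $f$ is continuous. It is then absolutely continuous with integrable derivative.

For an absolutely continuous density $\pi$ with integrable derivative, define

$$I_\pi(s)=\inf_{\lambda\in\mathbb R}\Big\{\lambda s+\int(\pi'-\lambda\pi)_+\Big\},\qquad 0<s<1 .$$

This is the tail-mean formula of [13] applied to the score $\pi'/\pi$. For log-concave $\pi$ it is the isoperimetric profile studied in [12]. This function will take the place of the Fisher information. Put $K(s,s')=\min(s,s')-ss'$.

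**Lemma 1.** *If $\pi$ has finite variance, then*

$$\operatorname{Var}(\pi)\ge\iint\frac{K(s,s')}{I_\pi(s)I_\pi(s')}\,ds\,ds',$$

*with equality when $\pi$ is log-concave.*

*Proof.* Let $\Pi$ be the distribution function. For every $\lambda$,

$$\pi(x)=\lambda\Pi(x)+\int_{-\infty}^x(\pi'-\lambda\pi).$$

Hence $\pi(x)\le I_\pi(\Pi(x))$ whenever $0<\Pi(x)<1$. If $\pi$ is log-concave, equality follows by taking $\lambda$ to be a supergradient of $\log\pi$ at $x$. Now use Hoeffding's identity $\operatorname{Var}(\pi)=\iint K(\Pi(x),\Pi(x'))\,dx\,dx'$ and substitute $s=\Pi(x)$, $s'=\Pi(x')$. ∎

Let $I$ be the profile of the density of $-e$. Let $\pi_t$ be the posterior density given $\mathcal F_t$. Put

$$w_t=\partial_\theta h(u_t,\theta),\qquad\psi_t=-f'(e_t)/f(e_t).$$

The $\psi_t$ are i.i.d., integrable and centered, and $I(s)=\inf_\lambda\{\lambda s+\mathbb E(\psi_1-\lambda)_+\}$.

**Lemma 2.** *Let $\pi_0$ be any absolutely continuous prior density supported in $[-L,L]$, and suppose $\mathbb E\sum_{t\le n}g(u_t)<\infty$. Let $\mathcal T\subset\{1,\dots,n\}$ be a random set with $\{t\in\mathcal T\}\in\mathcal F_{t-1}$. Then*

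$$\mathbb E I_{\pi_n}(s)\le I_{\pi_0}(s)+I(s)\,\mathbb E\sum_{t\in\mathcal T}g(u_t)+\mathbb E\Big|\sum_{t\notin\mathcal T}w_t\psi_t\Big| .$$

*Proof.* By Fubini, $\partial_\theta h(u,\theta)f'(y-h(u,\theta))$ is integrable over $[-L,L]$ for almost every $y$. For such $y$, the likelihood $f(y-h(u,\cdot))$ is absolutely continuous and the chain rule applies. Thus $\pi_n$ is almost surely absolutely continuous, and its score at $\theta$ is

$$S=\frac{\pi_0'(\theta)}{\pi_0(\theta)}+\sum_{t\le n}w_t\psi_t .$$

Fix $\lambda_1,\lambda_2\in\mathbb R$, and take the $\mathcal F_n$-measurable value $\lambda=\lambda_1+\lambda_2\sum_{t\in\mathcal T}g(u_t)$. Since $\pi_n'=0$ almost everywhere on $\{\pi_n=0\}$,

$$I_{\pi_n}(s)\le\lambda s+\mathbb E[(S-\lambda)_+\mid\mathcal F_n].$$

Furthermore,

$$(S-\lambda)_+\le\Big(\frac{\pi_0'(\theta)}{\pi_0(\theta)}-\lambda_1\Big)_++\sum_{t\in\mathcal T}\big(w_t\psi_t-\lambda_2g(u_t)\big)_++\Big|\sum_{t\notin\mathcal T}w_t\psi_t\Big| .$$

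For fixed $g\ge0$, the function $w\mapsto\mathbb E(w\psi_1-\lambda_2g)_+$ is convex. It is minimal at $0$, because $\psi_1$ is centered, and it is even when $f$ is even. By Assumption 1, the $t$-th term of the middle sum therefore has expectation at most $g(u_t)\mathbb E(\psi_1-\lambda_2)_+$ given $\theta$ and $\mathcal F_{t-1}$. Take expectations and minimize over $\lambda_1$ and $\lambda_2$. ∎

By the equality case of Lemma 1, $K(s,s')/(\sigma^2I(s)I(s'))$ is a symmetric probability density on $(0,1)^2$. Let $\nu$ be its marginal law, and put $Z_t(s)=I_{\pi_t}(s)/I(s)$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for $p\ge2$,*

$$\mathbb E\operatorname{Var}(\pi_n)\ge\sigma^2\Big(\int\mathbb E\big[Z_n^{1/p}\big]\,d\nu\Big)^{-2p},\qquad\int I^{-1/p}\,d\nu\le(C_0\sigma)^{1/p}.$$

*Proof.* The first inequality follows from Lemma 1 and Jensen's inequality for the convex function $(v,v')\mapsto(vv')^{-p}$, applied to $v=Z_n(s)^{1/p}$ and $v'=Z_n(s')^{1/p}$.

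For the second, note that $I$ is positive and, as an infimum of affine functions, concave. With $\omega=2I(1/2)$, it follows that

$$\omega\,s(1-s)\le I(s)\le\omega .$$

Since $\iint K=1/12$, Lemma 1 gives $\sigma^2\omega^2\ge1/12$. Also,

$$\int_0^1\frac{K(s,s')}{s'(1-s')}\,ds'=H(s):=-s\log s-(1-s)\log(1-s).$$

Hence $\nu$ has density at most $12H(s)/(s(1-s))$, and

$$\int I^{-1/2}d\nu\le12\,(\sqrt{12}\,\sigma)^{1/2}\int_0^1\frac{H(s)\,ds}{(s(1-s))^{3/2}}=:(C_0\sigma)^{1/2}.$$

The last integral converges. Jensen's inequality extends the bound to $p>2$. ∎

We now prove (3). Applied conditionally to a single step, Lemma 2 gives

$$\mathbb E[Z_t(s)\mid\mathcal F_{t-1}]\le Z_{t-1}(s)+g(u_t).$$

The function $\chi$ is concave and increasing with $\chi(0)=0$, so it is subadditive. Therefore

$$\mathbb E[\chi(Z_t(s))\mid\mathcal F_{t-1}]\le\chi(Z_{t-1}(s))+\chi(g(u_t)).$$

For the triangular prior, the choice $\lambda=0$ gives $I_{\pi_0}\le1/L$. Also $z^{2/p}\le\chi(z)+b^2$. Summing over $t$ yields

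$$\mathbb E\big[Z_n^{2/p}\big]\le X+b^2+(LI)^{-2/p},\qquad\text{so}\qquad\mathbb E\big[Z_n^{1/p}\big]\le\sqrt X+b+(LI)^{-1/p}.$$

Since $\mathbb E(\hat\theta-\theta)^2\ge\mathbb E\operatorname{Var}(\pi_n)$, Lemma 3 gives (3).

Finally, let $f$ be any log-concave density. We may assume $X<\infty$ and $|\hat\theta|\le L$. Stop the experiment before $\sum\chi(g(u_t))$ would exceed $M$, and replace the remaining measurements by pure noise with gain zero. This does not increase $X$, and by Markov's inequality it changes the mean-square error by at most $4L^2X/M$. Convolving $f$ with $N(0,\delta^2)$ makes it continuous, and preserves log-concavity and evenness. As $\delta\to0$, the joint law of the parameter and the data converges in total variation. The loss and the stopped sum are bounded, so (3) passes to the limit. Now let $M\to\infty$. ∎

### C. Proof of Theorem 1

Assume (4) and put $G=\sqrt{i(\sum_tx_t)}$. Then $\sum_t\sqrt{i(x_t)}\le G$, and the first measurement of the front-loaded schedule is $G\theta+e_1$. Proposition 1 replaces each $\hat\theta_{t+1}$ by a function of this measurement, with no larger error at any $\theta$. The total energy is unchanged, so front-loading is safe.

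Conversely, suppose that $g_1+g_2>g$, where $g_1=\sqrt{i(x)}$, $g_2=\sqrt{i(x')}$ and $g=\sqrt{i(x+x')}$. We may assume $g_1>0$. Take centered standard exponential noise. By (2), the schedule $(x,x',0,\dots,0)$ achieves

$$C(\theta)\le x+x'+g_1^{-2}+(T-2)(g_1+g_2)^{-2}\qquad\text{for all }\theta .$$

For the front-loaded schedule, apply Proposition 2 with $p=2$ to all $T-1$ estimators under the same prior, and let $L\to\infty$. This gives $\sup_\theta C(\theta)\ge(T-1)g^{-2}$, read as $\infty$ if $g=0$. For large $T$ this exceeds the previous bound. ∎

### D. Proof of Theorem 2

Write $a=a_T$, so that $T\asymp a^{2p+2}$.

*Upper bound.* For large $T$, the function $h(a,\cdot)$ is strictly monotone. Let $\hat\theta\in\Theta$ minimize $|y_1-h(a,\cdot)|$. Then $h(a,\hat\theta)$ is the projection of $y_1$ onto the interval $h(a,\Theta)$, so

$$|\hat\theta-\theta|\le(1+o(1))\,|e_1|\,a^{-p}.$$

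The regret is at most $(a+O(1))^2+(1+o(1))T\sigma^2a^{-2p}\sim\rho_T$, uniformly in $\theta$. This part holds for every $p>1$ and every noise with finite variance.

*Lower bound.* Fix $\varepsilon\in(0,1)$. Use the triangular prior with $L=C_0\sigma(\varepsilon a)^{-p}$, so that $b=\varepsilon a$. For large $T$ its support lies in $\Theta$, and on that support $g(u)=(|u|+BL)^p$ is a gain.

Take any policy. Let $m_t$ be the posterior mean, and put

$$D=\sum_{t\le T}\mathbb E(u_t-m_{t-1})^2,\qquad v=\mathbb E\operatorname{Var}(\pi_T).$$

The regret averaged over the prior equals $D+\sum_t\mathbb E\operatorname{Var}(\pi_{t-1})$, which is at least $D+Tv$. We may assume $D\le\rho_T\le2a^2$. We will show that, for large $T$ and uniformly over policies,

$$v\ge\sigma^2W^{-2p},\qquad W=(1+\varepsilon)\sqrt D+3\varepsilon a. \tag{8}$$

By the definition of $\rho_T$, this gives

$$D+Tv\ge\rho_T-(W^2-D)\ge(1-O(\varepsilon))\rho_T ,$$

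and the theorem follows on letting $\varepsilon\to0$.

Put $\ell=(B+1)L/\varepsilon\asymp a^{-p}$ and $\mathcal T=\{t:|u_t-m_{t-1}|>\ell\}$. Since $|m_{t-1}|\le L$,

$$g(u_t)^{1/p}\le(1+\varepsilon)|u_t-m_{t-1}|\quad(t\in\mathcal T),\qquad g(u_t)\le(2\ell)^p\quad(t\notin\mathcal T).$$

*Case $p>2$.* These bounds give

$$X\le(1+\varepsilon)^2D+Tb^{2-p}(2\ell)^p .$$

The last term has order $a^{2-(p-2)(p+1)}=o(a^2)$. Proposition 2 now gives (8).

*Case $p=2$.* Given $\eta>0$, write $\psi_t=\psi_t^{(1)}+\psi_t^{(2)}$, where $\psi_t^{(1)}$ is a bounded centered function of $e_t$ and $\mathbb E|\psi_t^{(2)}|\le\eta$. The terms $\mathbf 1_{t\notin\mathcal T}\,w_t\psi_t^{(1)}$ are martingale differences for the filtration generated by $\theta$ and $\mathcal F_t$. Hence

$$\mathbb E\Big|\sum_{t\notin\mathcal T}w_t\psi_t\Big|\le4\ell^2\big(\sqrt T\,\|\psi_1^{(1)}\|_\infty+T\eta\big).$$

Both $T\ell^2$ and $1/L$ have order $a^2$. Choosing $\eta$ small therefore makes the right-hand side at most $1/L$ for all large $T$. Since $f$ is continuous, Lemma 2 applies and gives

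$$\mathbb EZ_T\le(1+\varepsilon)^2D+\frac2{LI}.$$

By Lemma 3, $\int\mathbb E[Z_T^{1/2}]\,d\nu\le(1+\varepsilon)\sqrt D+\sqrt2\,b\le W$, and (8) follows. ∎

### E. Proof of Theorem 3

*Immediate policies.* Appendix D gives $R_T^{\rm imm}\le(1+o(1))\rho_T$. We prove the matching lower bound, again writing $a=a_T$.

Let $\xi$ have the triangular density $\tau$ on $[-1,1]$. For $z\ge0$, let $\mu(z)$ be the least mean-square error for estimating $\xi$ from $z\xi+e$. The function $\mu$ is positive. It is also continuous, because the joint law is continuous in total variation. A change of variables gives

$$z^2\mu(z)=\int\min_c\int(x-c)^2f(x)\,\tau(r-x/z)\,dx\,dr .$$

For $|r|<1$, dominated convergence of the moments of orders 0, 1 and 2 shows that the inner minimum tends to $\sigma^2\tau(r)$ as $z\to\infty$. By Fatou's lemma, for each $\varepsilon>0$ there is $z_0$ such that $z^2\mu(z)\ge(1-\varepsilon)\sigma^2$ for $z\ge z_0$. Put $\mu_0=\min_{[0,z_0]}\mu>0$.

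Take the prior $\theta=L\xi$, with $L=Ma^{-p}$ and $M$ a large constant. By conditioning on the seed, it suffices to treat deterministic immediate policies whose average regret is at most $\rho_T$. Let $P$ be the joint law of the parameter and the data. Let $P'$ be the law obtained by setting $y_t=e_t$ for $t\ge2$.

For $t\ge2$ we have $u_t\in\Theta$, so $|u_t|^{2p}=O((u_t-\theta)^2+L^{2p})$. Regularity and the chain rule for relative entropy give

$$\mathrm{KL}(P\|P')\le C_fL^2\,\mathbb E\sum_{t\ge2}|u_t|^{2p}=O\big(a^{2-2p}+a^{2-2p^2}\big)\to0 .$$

Under $P'$, only $y_1$ is informative. Project $u_t$ onto $[-L,L]$, which lowers its loss and bounds it by $4L^2$. Pinsker's inequality then gives, uniformly in $t\ge2$ and in the policy,

$$\mathbb E(u_t-\theta)^2\ge L^2\mu(L|u_1|^p)-o(L^2).$$

Note that $TL^2\asymp\rho_T$. There are two cases.

- If $L|u_1|^p\le z_0$, the average regret is at least $(T-1)M^2a^{-2p}\mu_0-o(\rho_T)$. This exceeds $\rho_T$ once $M$ is large.
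- Otherwise it is at least $u_1^2+(1-\varepsilon)(T-1)\sigma^2|u_1|^{-2p}-o(\rho_T)\ge(1-\varepsilon-o(1))\rho_T$.

Hence $R_T^{\rm imm}\sim\rho_T$.

*Several pulses.* Apply an input $\alpha>0$ for $n$ steps, and then hold Pitman's estimate projected onto $\Theta$. The regret is at most $n(\alpha+O(1))^2+TV_n\alpha^{-2p}$. Optimizing over $\alpha$ gives

$$R_T^*\le(1+o(1))\,(n^pV_n/\sigma^2)^{1/(p+1)}\rho_T ,$$

which proves (5).

*Part 1.* Let $e=U+\delta N$, with $U$ uniform on $[-1,1]$ and $N$ an independent standard Gaussian. Its density is smooth, even, log-concave and regular. The midrange of $n$ copies of $U$ has mean-square error $2/((n+1)(n+2))$, and the perturbation moves it by at most $\delta\max_j|N_j|$. Therefore

$$\limsup_{\delta\to0}\frac{n^pV_n}{\sigma^2}\le\frac{6n^p}{(n+1)(n+2)} .$$

For $p<2$, this tends to $0$ as $n\to\infty$.

*Part 2.* Take the mixture $(1-\delta)N(0,\delta^2)+\delta N(0,1)$ with $0<\delta<1$. It is regular, and $\sigma^2\ge\delta$. Consider the median of three samples. If at most one comes from the wide component, the median is bounded in absolute value by the largest absolute value among the narrow samples. This event contributes at most $3\delta^2$ to the second moment. The complementary event has probability at most $3\delta^2$ and conditional second moment at most $3$. Hence $V_3\le12\delta^2$, and $3^pV_3/\sigma^2\to0$ as $\delta\to0$.

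*Part 3.* Theorem 4 of [11] states that, for noise with finite variance, $(n+1)V_{n+1}\le nV_n$ for $n\ge2$, with equality only for Gaussian noise. For non-Gaussian $f$ we therefore have $3V_3<2V_2\le\sigma^2$. Thus $3^pV_3<\sigma^2$ for $p$ close to $1$, and (5) gives $\Gamma>1$. ∎
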